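# The Order Needed to Recover the Boolean Bounds for the Probability of a Union after Partial Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability of the union of $n$ events can be bounded by subdividing the events into $s$ groups and using the multivariate binomial moments, up to order $M$, of the group counts. We ask how large $M$ must be if the best subdivision is always to do as well as the Boolean bounds, which use all joint probabilities of up to $m$ events. The order $m+2\lceil (n-s)/2\rceil$ is always sufficient. For $m\ge2$ and $s<n$ it is also necessary, provided that it is at most $cn^{1/8}$, or that $m$ is even and it is at most $cn$. Here $c>0$ is an absolute constant. In the first range, lowering the order by one can cost a factor of order $n/M^2$ for all subdivisions simultaneously, which is the largest loss possible. For example, the single and pairwise probabilities may prove that the union has probability 1, while after merging any two events the third order lower bound is $O(1/n)$.

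## 1 Introduction

In reliability theory, statistics and stochastic programming one often needs $P(A_1\cup\dots\cup A_n)$ when only intersections of a few events can be evaluated. If all joint probabilities of up to $m$ events are known, the best bounds are the optimum values $L_m$ and $U_m$ of the Boolean linear programs, described by Hailperin (1965). These have $2^n$ variables, and Kaski, Mannila and Mohapatra (2026) proved that Boole's problem is NP-hard even with data on at most two events at a time. The binomial moment problems of Prékopa (1988) are small, but they use only sums of the joint probabilities.

Prékopa, Vizvári, Regős and Gao (2001, Section 5) proposed a family of problems between these extremes. Let $\mathcal E=\{E_1,\dots,E_s\}$ be a subdivision of $\{1,\dots,n\}$ into nonempty groups, let $n_j=|E_j|$, and let $\nu_j$ be the number of events of the $j$th group that occur. With $S_{\alpha_1\dots\alpha_s}=E\big[\binom{\nu_1}{\alpha_1}\cdots\binom{\nu_s}{\alpha_s}\big]$, the problems of order $M$ are

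$$
\begin{gathered}
\min(\max)\ \ 1-v_{0\dots0}\\
\text{subject to}\\
\sum_{i_1=0}^{n_1}\cdots\sum_{i_s=0}^{n_s}\binom{i_1}{\alpha_1}\cdots\binom{i_s}{\alpha_s}v_{i_1\dots i_s}=S_{\alpha_1\dots\alpha_s},\quad \alpha_1+\dots+\alpha_s\le M,\\
v\ge0 .
\end{gathered}\tag{1}
$$

We write $l_M(\mathcal E)$ and $u_M(\mathcal E)$ for the optimum values. The choice $s=1$ gives the binomial moment bounds, and $s=n$ gives $L_M$ and $U_M$.

Those authors noted that one should optimize over all subdivisions. They also found that groups can replace moments: in their example with 40 events, two groups at order 6 do better than one group at order 11. This raises the question of the rate at which groups and order can be exchanged. More precisely, which order guarantees that the best subdivision into $s$ groups is as good as the Boolean bounds of order $m$?

Other aggregations of the Boolean problem were studied by Prékopa and Gao (2005), Yang, Alajaji and Takahara (2016), and Boros and Lee (2021). Hoppe (2006) improved bounds by optimizing over subsets of the events. The closest worst-case result is due to Linial and Nisan (1990). If two systems of $n$ events have the same joint probabilities up to order $M\le\sqrt n$, then the ratio of the probabilities of their unions is $O(n/M^2)$, and this is best possible. Their extremal systems can be taken exchangeable, and on such systems aggregation loses nothing. That result therefore does not measure the loss caused by aggregation, and we know of no earlier result that does so for the best subdivision.

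We show that every disjoint pair of events placed in a common group costs at most two orders, and that this is exact in the ranges stated in the abstract. The sufficiency is simple. The main work is to construct one system of events that defeats all subdivisions at once. For this we use a theorem of Sherstov (2013) on subset sums.

Section 2 states the results and proves sufficiency. Section 3 contains lemmas on polynomials of one variable. In Sections 4 and 5 we assign weights to the events and study the dual problems. Section 6 completes the proofs, and Section 7 presents conclusions.

## 2 Connection Between the Number of Groups and the Order

Let $X\in\{0,1\}^n$ be the indicator vector of the events. A system of events is specified by the distribution of $X$. Put $\chi(0)=1$ and $\chi(x)=0$ for $x\neq0$. Polynomials on $\{0,1\}^n$ are taken multilinear, and are called *$\mathcal E$-symmetric* if they are invariant under permutations within the groups.

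The products $\prod_j\binom{\nu_j}{\alpha_j}$ occurring in (1) span the $\mathcal E$-symmetric polynomials of degree at most $M$. By linear programming duality,

$$
1-l_M(\mathcal E)=\min_{q\ge\chi}E\,q(X),\qquad u_M(\mathcal E)=\min_{q\ge1-\chi}E\,q(X),\tag{2}
$$

where $q$ runs over these polynomials. In both problems the feasible $q$ are nonnegative on $\{0,1\}^n$. Define

$$\pi(\mathcal E)=\sum_{j=1}^s\lfloor n_j/2\rfloor ,$$

the largest number of disjoint pairs each lying within a group.

**Theorem 2.1** *For every system of events and every subdivision $\mathcal E$, if $M\ge m+2\pi(\mathcal E)$, then $l_M(\mathcal E)\ge L_m$ and $u_M(\mathcal E)\le U_m$.*

**Proof** The polynomial

$$\psi(x)=\prod_{j=1}^s\Big(\prod_{i\in E_j}x_i+\prod_{i\in E_j}(1-x_i)\Big)$$

is the indicator of the points that are constant on every group. The $j$th factor has degree $2\lfloor n_j/2\rfloor$, since its leading terms cancel when $n_j$ is odd. For any $q$ of degree at most $m$, the polynomial $\psi q$ is therefore $\mathcal E$-symmetric and has degree at most $M$.

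If $q\ge\chi$, then $\chi\le\psi q\le q$. If $q\ge1-\chi$, then $1-\chi\le\psi q+1-\psi\le q$. Now apply (2). $\square$

In the next two theorems $c$ and $C$ are positive absolute constants, $m\ge2$, $r\ge1$, and

$$M=m+2r-1 .$$

**Theorem 2.2** *Suppose that $M\le cn^{1/8}$.*

*(a) There is a system of $n$ events with $L_m=1$ such that $l_M(\mathcal E)\le CM^2/n$ for every $\mathcal E$ with $\pi(\mathcal E)\ge r$.*

*(b) There is a system of $n$ events with $U_m\le CM^2/n$ such that $u_M(\mathcal E)\ge1-CM^2/n$ for every $\mathcal E$ with $\pi(\mathcal E)\ge r$.*

**Theorem 2.3** *Suppose that $m$ is even and $M\le cn$. There is a system of $n$ events with $L_m=1$ such that $l_M(\mathcal E)<1$ for every $\mathcal E$ with $\pi(\mathcal E)\ge r$.*

**Remark.** The loss in Theorem 2.2 is the largest possible, up to a constant factor. For $s=1$, each feasible solution of (1) is realized by exchangeable events, and all these systems have the same joint probabilities up to order $M$. The theorem of Linial and Nisan then gives $u_M=O(n/M^2)\,l_M$. Subdividing can only improve the bounds.

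Let $M^*(n,m,s)$ be the least order $M$ such that every system of $n$ events has a subdivision into $s$ groups with $l_M(\mathcal E)\ge L_m$ and $u_M(\mathcal E)\le U_m$.

**Corollary 2.4** *Let $2\le m\le n$ and $1\le s<n$. Then*

$$M^*(n,m,s)=m+2\Big\lceil\frac{n-s}2\Big\rceil$$

*if the right-hand side is at most $cn^{1/8}$, or if $m$ is even and the right-hand side is at most $cn$. In all cases $M^*(n,m,s)=\Theta(m+n-s)$.*

**Proof** Since $\lfloor n_j/2\rfloor\ge(n_j-1)/2$, every subdivision into $s$ groups has $\pi(\mathcal E)\ge r:=\lceil(n-s)/2\rceil$. Equality holds when $s-1$ groups are singletons. The formula follows from the three theorems, with $c$ decreased if necessary so that $CM^2/n<1$.

For the last assertion we may assume that $n$ is large. Apply Theorem 2.3 with an even $m'\le m$ and an $r'\le r$ for which $m'+2r'$ is as large as that theorem permits. Since $L_m\ge L_{m'}$, we obtain $M^*\ge\min(m+2r-1,\,cn-2)$. $\square$

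**Numerical Example.** Let $n=4$. Give probability $1/4$ to each of the points $1000$, $0111$, and $1/8$ to each of $0010$, $0001$, $1110$, $1101$. Then $E(X_1-X_2+X_3+X_4-1)^2=0$, so $L_2=1$.

For the groups $\{1,2\},\{3,4\}$, the vector $(\nu_1,\nu_2)$ is uniform on $(0,1),(2,1),(1,0),(1,2)$. The distribution with mass $1/2$ at $(1,1)$ and $1/8$ at each point of $\{0,2\}^2$ has the same moments up to order 3. Hence $l_3\le7/8$.

However, the groups $\{1,3,4\},\{2\}$ give $l_2=1$. To defeat every subdivision we shall use a linear form whose coefficients are all different.

## 3 Three Lemmas on Polynomials of One Variable

Write $\|p\|=\max_{[-R,R]}|p|$. Markov's inequality states that $\|p'\|\le M^2\|p\|/R$ if $\deg p\le M$.

The nodes in the first lemma are a variant of those used by Špalek (2008).

**Lemma 3.1** *Let $M\ge3$ and $\Lambda=\{2,3\}\cup\{1,4,9,\dots,M^2\}$. There are numbers $\omega_\lambda\ge0$, $\lambda\in\Lambda$, with $\sum\lambda\omega_\lambda\le C_0$, an absolute constant, such that $|p(0)|\le\sum\omega_\lambda|p(\lambda)|$ whenever $\deg p\le M$.*

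**Proof** By Lagrange interpolation we may take $\omega_\lambda=\prod_{\lambda'\ne\lambda}\lambda'/|\lambda'-\lambda|$. We have

$$\prod_{\substack{1\le k\le M\\ k\ne i}}\frac{k^2}{|k^2-i^2|}=\frac{2\,(M!)^2}{(M-i)!\,(M+i)!}\le2 .$$

Thus $\omega_{i^2}\le12/|(i^2-2)(i^2-3)|$, and $\sum_i i^2\omega_{i^2}$ is bounded. The numbers $\omega_2,\omega_3$ are bounded because $\prod_k k^2/|k^2-a|$ converges for $a=2,3$. $\square$

The next lemma, needed only for odd $m$, concerns the functional

$$\Phi p=\frac1{2R}\int_{-R}^Rp(y)\,dy-p(0),$$

which vanishes on polynomials of degree at most 1.

**Lemma 3.2** *Let $\deg p\le M$, $V\ge0$ and $R\ge16M^4(V+1)$. Let $\Gamma\subset[-R,R]$ come within distance 1 of every point of $[-R,R]$.*

*(a) If $|p|\le1$ on $\Gamma$, then $|\Phi p|\le4$.*

*(b) If $p\ge0$ on $\Gamma$ and $p(y_0)\le1$ for some $|y_0|\le V$, then $\Phi p\ge\|p\|/(16M^2)-1$.*

**Proof** Put $\delta=M^2\|p\|/R$, so that $\|p'\|\le\delta\le\|p\|/2$. In case (a), $\|p\|\le1+\delta$, hence $\|p\|\le2$.

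In case (b), $p\ge-\delta$ on $[-R,R]$, so $\|p\|$ is the maximum of $p$. Therefore $p\ge\|p\|/2$ on a subinterval of length $R/(2M^2)$, and the mean of $p$ is at least $\|p\|/(8M^2)-\delta$. Finally, $p(0)\le1+V\delta$ and $(V+1)\delta\le\|p\|/(16M^2)$. $\square$

The third lemma explains why each pair costs two orders.

**Lemma 3.3** *Let $k\ge2$, $K=2r+k$, $d\in\mathbb R^r$ with all $|d_j|\ge1$, and $R\ge|t_0|+k+\sum|d_j|$. For $I\subset\{1,\dots,r\}$ let $p_I$ be a polynomial of degree at most $K-2-2|I|$. For $\sigma\in\{-1,0,1\}^r$ put*

$$p_\sigma=\sum_{I\subset\{j:\,\sigma_j=0\}}p_I .$$

*Suppose that $(-1)^ip_\sigma(t_0+i-\sigma\cdot d)\ge-1$ for all $\sigma$ and $i=0,\dots,k-1$. Then $\|p_\sigma\|\le R^{O(K^2)}$ for all $\sigma$.*

**Proof** First consider points $t_1<\dots<t_h$ in $[-R,R]$, with gaps at least 1 and $h\le K$. Let $\deg p\le h-2$, and suppose that $(-1)^{i-1}p(t_i)\ge-\gamma$ for all $i$, where $\gamma>0$. The divided difference

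$$\sum_i\frac{p(t_i)}{\prod_{j\ne i}(t_i-t_j)}$$

is zero. Its denominators alternate in sign and have moduli between 1 and $(2R)^K$. Hence $|p(t_i)|\le K(2R)^K\gamma$, and Lagrange interpolation gives

$$\|p\|\le H\gamma,\qquad H=K^2(2R)^{2K}.\tag{3}$$

Now fix $I$ and put $a=r-|I|$. All $\sigma$ with zero set $I$ give the same polynomial $p_\sigma$. By changing their signs one at a time, we find among the values $-\sigma\cdot d$ numbers $\delta_0<\dots<\delta_a$ with gaps at least 2. Thus $p_\sigma$ satisfies the alternating inequalities, with $\gamma=1$, at the $2a+k=K-2|I|$ increasing points

$$t_0+\delta_j,\ \ t_0+\delta_j+1\quad(0\le j<a),\qquad t_0+\delta_a+i\quad(0\le i<k).$$

Let $b_h=\max_{|I|\le h}\|p_I\|$ and $b_{-1}=0$. The polynomial $p_I$ differs from $p_\sigma$ by the terms $p_{I'}$ with $I'\subsetneq I$. So (3) applies to $p_I$ and gives $b_h\le H(1+2^rb_{h-1})$. It follows that $\|p_\sigma\|\le2^rb_r\le(1+2^rH)^{r+1}$. Since $K\le2R$, this is $R^{O(K^2)}$. $\square$

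## 4 Construction of Weights for the Events

We use the following result of Sherstov (2013, Theorem 4.3 of the arXiv version).

> There is an absolute constant $c_0>0$ such that for every $N$ there are integers $w_1,\dots,w_N$ and distributions $\mu_h$ ($h\in\mathbb Z$) on $\{0,1\}^N$ with two properties. Each $\mu_h$ is supported on the points $\xi$ with $w\cdot\xi\equiv h \pmod{2^{\lfloor c_0N\rfloor+1}}$. Every polynomial of degree at most $\lfloor c_0N\rfloor$ has the same expectation under all $\mu_h$.

The next lemma adapts the reduction to one variable in Section 5 of the same paper.

**Lemma 4.1** *Let $M,b,J$ be positive integers, $W>0$ and $\gamma=W/2^b$. There is a list of $O(M+b+J)$ weights in $\gamma\mathbb Z\cap[-W,W]$ with the following property. For every set $T$ of at most $M$ positions there are distributions $\rho_z$ ($z\in\gamma\mathbb Z$, $|z|\le JW$) on the 0,1-vectors indexed by the list such that:*

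*(i) every vector in the support of $\rho_z$ has weight $z$ and is zero on $T$;*

*(ii) the $\rho_z$-expectation of a polynomial of degree $k\le M$ is a polynomial in $z$ of degree at most $k$;*

*(iii) a polynomial of degree at most $M$ that vanishes on the support of $\rho_0$ vanishes at the zero vector.*

**Proof** Choose $N=O(M+b)$ with $\lfloor c_0N\rfloor\ge2M+b$. Use the distributions $\mu_h$, $0\le h<2^b$, and read all congruences modulo $2^b$. Complement the variables that equal 1 in some fixed point of the support of $\mu_0$, and change the signs of their weights. This preserves the residues, so we may assume that $\mu_0(0)>0$. We may also assume that $0\le w_i<2^b$.

The condition that $\xi$ is zero on $T$ has an indicator of degree at most $M$. It therefore has the same positive probability under all $\mu_h$, and the conditional distributions $\mu_h'$ have the same moments up to order $M$.

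The list consists of $\gamma w_1,\dots,\gamma w_N$, of $J+2M$ copies of $W$, and of $2J+N+2M$ copies of $-W$. To sample $\rho_z$, draw $\xi$ from $\mu_h'$ with $h\equiv z/\gamma$. Independently, draw $a$ uniformly from $\{J,\dots,J+M\}$. Then

$$a'=a+(\gamma\,w\cdot\xi-z)/W$$

is an integer between 0 and $2J+N+M$. Choose uniformly, outside $T$, $a$ copies of $W$ and $a'$ copies of $-W$. This gives (i).

Given $\xi$ and $a$, the expectation of a monomial of degree $k$ is a polynomial of degree at most $k$ in $(\xi,a')$, hence in $(\xi,z)$. The relevant moments of $\xi$ do not depend on $z$, which proves (ii).

For (iii), average the polynomial over the vectors that are zero on $T$ and have $\xi=0$ and $a'=a$. The result is a polynomial in $a$ of degree at most $M$. It vanishes at $J,\dots,J+M$, hence at 0. $\square$

From now on $M=m+2r-1$ and $n\ge5M$. Let $W$ be the power of 2 in $[n^2,2n^2)$, and let $\eta\le1$ be a power of $1/2$, to be chosen later. Put

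$$R=4MW\quad(m\text{ even}),\qquad R=32M^5W\quad(m\text{ odd}),\qquad J=2R/W .$$

We shall define two linear forms $t(x)$ and $y(x)$, whose coefficients are the weights of the events. The form $y$ has coefficients in $\eta\mathbb Z$. If $m$ is even, then $t=y$, and a weight is a single number. If $m$ is odd, then $t$ has integer coefficients, and a weight is a vector $(t,y)$.

**Units.** The events are arranged in *units* of two, a left and a right member. A unit is *on* if both members occur and *off* if neither does. Its weight is the sum of the weights of its members. If $n$ is odd, one event is left over, and we treat it as a left member without a partner. The units are of three kinds.

- A *base unit* has $y$-weight $\eta$, and $t$-weight 0 if $m$ is odd.
- A *flag* has weight zero.
- The remaining units form *counters*. If $m$ is even, a counter is a list from Lemma 4.1 with $\gamma=\eta$. If $m$ is odd, it consists of two such lists, sampled independently: one for $y$ with $\gamma=\eta$ and $t$-weights zero, and one for $t$ with $\gamma=1$ and $y$-weights zero.

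**Members.** A left member receives a $t$-weight $a\in\{m,2m,\dots,5nm\}$, and $y$-weight 0 if $m$ is odd. The right member receives the rest of the weight of the unit. We choose the numbers $a$ successively so that

$$\text{the $t$-weights of any two events differ by at least 2.}\tag{4}$$

This is possible because each earlier event excludes at most four values of $a$, and the condition within the unit excludes at most one. Since $5nm\le W$, all weights of events have modulus at most $2W$.

**The sets $Z_\theta$.** Let $\theta\in\{0,\eta\}$. For even $m$ put

$$Z_\theta=\{x:\ y(x)-\theta\in\{0,2,\dots,m-2\}\},\qquad F_\theta=\prod_{i=0}^{m/2-1}(y-\theta-2i)^2 .$$

For odd $m$ put

$$Z_\theta=\{x:\ t(x)\in\{1,\dots,m-2\}\}\cup\{x:\ t(x)=0,\ y(x)=\theta\},$$

$$F_\theta=H\prod_{i=0}^{m-2}(t-i)+(y-\theta)^2\prod_{i=1}^{m-2}(i-t),$$

where $H$ is sufficiently large. The first product has an even number of consecutive integer factors, so it is at least 1 unless $t\in\{0,\dots,m-2\}$.

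In both cases $F_\theta$ has degree at most $m$, is nonnegative on $\{0,1\}^n$, and has zero set $Z_\theta$. Since $0\notin Z_\eta$, we may use $q=F_\eta/F_\eta(0)$ in (2) and conclude that

$$L_m=1\quad\text{for every distribution supported on }Z_\eta.\tag{5}$$

## 5 A Bound for the Dual Feasible Polynomials

Let $\Pi$ be a set of $r$ disjoint pairs $\{i_j,k_j\}$ of events, and let $T$ be their union. Call $q$ *$\Pi$-admissible* if it has degree at most $M$, is nonnegative on $\{0,1\}^n$, and is invariant under the interchange of each pair. If $\pi(\mathcal E)\ge r$, then for some $\Pi$ all polynomials feasible in (2) are $\Pi$-admissible.

Fix a counter, and take the distributions of Lemma 4.1 that leave off those of its units which meet $T$. There are at most $2r\le M$ such units. Fix values $x$ for all events outside the counter, with $|y(x)|\le1$, and with $t(x)=0$ if $m$ is odd.

Let $\varphi(z)$ be the expectation of $q$ when these events have the values $x$ and the counter has $y$-weight $z$ (and $t$-weight 0 if $m$ is odd). By Lemma 4.1(ii), $\varphi$ is a polynomial of degree at most $M$.

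**Lemma 5.1** *There is a probability distribution $\beta$ on $Z_\theta$ such that, for every $\Pi$-admissible $q$,*

$$0\le\varphi(z)\le n^{O(M^2)}\int q\,d\beta,\qquad z=0,1,\dots,M .$$

*The implied constant is absolute. In particular, it does not depend on $\eta$.*

**Proof** Let $w_i$ be the weight of the $i$th event, and put $\Delta_j=(w_{i_j}-w_{k_j})/2$. Let $d_j$ and $e_j$ be the $t$- and $y$-components of $\Delta_j$. By (4), $|d_j|\ge1$. Both $\sum|d_j|$ and $\sum|e_j|$ are at most $MW$.

For $\tau\in\{0,1\}^T$ define $\sigma=\sigma(\tau)$ by $\sigma_j=\tau_{i_j}-\tau_{k_j}$. Given $\tau$ and a weight $v$, assign the values $\tau$ on $T$, keep the other values of $x$, and sample the counter so that the total weight is $v+\sigma\cdot\Delta$. If $w^\circ$ is the weight of the part of $x$ outside $T$, the counter has to supply

$$v-w^\circ-\sum_{j=1}^r(\tau_{i_j}+\tau_{k_j})\frac{w_{i_j}+w_{k_j}}2 .\tag{6}$$

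Call $(\sigma,v)$ *attainable* if the components of $v$ lie in $[-R,R]$ and $v+\sigma\cdot\Delta$ lies in $\eta\mathbb Z$ ($m$ even) or $\mathbb Z\times\eta\mathbb Z$ ($m$ odd). Then (6) lies in the same lattice, and its components have modulus at most $R+3MW+1\le JW$. So the sampling is possible.

By Lemma 4.1(ii), the expectation of $q$ is given by a polynomial $Q(\tau,v)$ of total degree at most $M$. Both $q$ and (6) are invariant under the interchanges, and hence so is $Q$. Let $G_\sigma(v)$ be the average of $Q(\tau,v)$ over all $\tau$ with $\sigma(\tau)=\sigma$. We claim that

$$G_\sigma=\sum_{I\subset\{j:\,\sigma_j=0\}}G_I,\qquad\deg G_I\le M-2|I|,\tag{7}$$

for suitable polynomials $G_I$ in $v$.

To see this, write $Q$ multilinearly in $\epsilon_i=1-2\tau_i$. For each $j$, average over the simultaneous change of sign of $\epsilon_{i_j}$ and $\epsilon_{k_j}$. If $\sigma_j\neq0$, this change is the interchange of the pair. If $\sigma_j=0$, it exchanges the values $00$ and $11$. The average is therefore $G_\sigma$. It involves $\tau$ only through the products $\epsilon_{i_j}\epsilon_{k_j}$, each of which has degree two and equals $2\cdot\mathbf 1[\sigma_j=0]-1$. This proves (7).

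For attainable $(\sigma,v)$, the value $G_\sigma(v)$ is the expectation of $q$ under a distribution on the points of weight $v+\sigma\cdot\Delta$. In particular, it is nonnegative. List the attainable $(\sigma,v)$ for which this weight is

- one of $\theta,\theta+2,\dots,\theta+m-2$, if $m$ is even;
- $(0,\theta)$, or $(i,h)$ with integers $1\le i\le m-2$ and $h$, if $m$ is odd.

There are at most $3^rm(2R+1)=n^{O(M)}$ entries, and their distributions are supported on $Z_\theta$. Let $\beta$ be the average of these distributions. By homogeneity in $q$, it suffices to prove $\varphi(z)\le n^{O(M^2)}$ under the assumption that $G_\sigma(v)\le1$ on the list.

*Even $m$.* Apply Lemma 3.3 with $p_I=G_I$, $t_0=\theta-1$ and $k=m+1$, so that $K=M+2$. The required inequalities follow from nonnegativity for even $i$, and from the assumption for odd $i$. Hence $\|G_\sigma\|\le n^{O(M^2)}$.

*Odd $m$.* Put $p_I(t)=\Phi\,G_I(t,\cdot)$. Since $\Phi$ annihilates $1$ and $y$, we have $\deg p_I\le M-2-2|I|$. For $0\le i\le m-2$, the polynomial $G_\sigma(i-\sigma\cdot d,\cdot)$ is nonnegative on $\Gamma=(\mathbb Z-\sigma\cdot e)\cap[-R,R]$.

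If $i\ge1$, it is also at most 1 on $\Gamma$, so $|p_\sigma(i-\sigma\cdot d)|\le4$ by Lemma 3.2(a). If $i=0$, it is at most 1 at $\theta-\sigma\cdot e$. Lemma 3.2(b), with $V=MW+1$, then gives

$$p_\sigma(-\sigma\cdot d)\ge\frac{\|G_\sigma(-\sigma\cdot d,\cdot)\|}{16M^2}-1 .\tag{8}$$

Thus Lemma 3.3 applies to the polynomials $p_I/4$, with $t_0=0$, $k=m-1$ and $K=M$. It bounds the left-hand side of (8), and therefore $\|G_\sigma(-\sigma\cdot d,\cdot)\|\le n^{O(M^2)}$.

Finally, let $\tau$ agree with $x$ outside the counter and be zero inside it. For $z=0,\dots,M$ we have $\varphi(z)=Q(\tau,v)$ with $(\sigma(\tau),v)$ attainable. If $m$ is odd, the first component of $v$ is $-\sigma\cdot d$. The average $G_\sigma(v)$ has at most $2^r$ terms, all nonnegative. Hence $0\le\varphi(z)\le2^rG_\sigma(v)\le n^{O(M^2)}$. $\square$

## 6 Systems of Events That Defeat Every Subdivision

**Proof of Theorem 2.3** Take $\eta=1$ and a single counter. Since $J=8M$, the counter has $O(M+\log n)$ units, and this is at most $n/2$ if $c$ is small. Let all other units be base units, and let $X$ be uniform on $Z_1$. By (5), $L_m=1$.

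Suppose that $\pi(\mathcal E)\ge r$ and $l_M(\mathcal E)=1$. By (2), for some $\Pi$ there is a $\Pi$-admissible $q$ that vanishes on $Z_1$ and has $q(0)\ge1$. Lemma 5.1, with $x=0$, gives $\varphi(0)=0$. As $q$ is nonnegative, it vanishes on the support of $\rho_0$. Lemma 4.1(iii) now gives $q(0)=0$, a contradiction. $\square$

**Proof of Theorem 2.2** Take $\eta=2^{-\lceil C_1M^2\log_2n\rceil}$, where $C_1$ is a large absolute constant. Form $M^2$ *banks*, each consisting of one flag and $4r$ counters. A counter has $O(M^5+M^2\log n)$ units, so the banks use $O(M^8+M^5\log n)$ units in all. If $c$ is small, at least $n/4$ units remain, and we make them base units. Let $N_0$ be their number, and put $D=\lfloor N_0/M^2\rfloor\ge2$.

*Step 1: comparison of the zero vector with a single base unit.* Define a distribution $\zeta_{j,\kappa}$ as follows. Switch on $j$ uniformly chosen base units, and make $\kappa$ uniformly chosen banks *active*. In an active bank the flag is on, and the counters are sampled independently with weight zero, using $T=\emptyset$ in Lemma 4.1. No other event occurs.

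Let $q\ge0$ have degree at most $M$, and put $p(j,\kappa)=\int q\,d\zeta_{j,\kappa}$. Each monomial involves at most $M$ base units and at most $M$ banks. So $p$ is a polynomial of degree at most $M$ in each variable, by the symmetrization argument of Minsky and Papert (1969).

Apply Lemma 3.1 to the polynomial $\lambda\mapsto\big(p(D\lambda,0)-p(1,0)\big)/(D\lambda-1)$, and then to $\kappa\mapsto p(D\lambda,\kappa)$. Since $D\lambda-1\ge D/2$ on $\Lambda$, we obtain

$$|p(0,0)-p(1,0)|\le\varepsilon\,p(1,0)+\int q\,d\alpha,\tag{9}$$

where

$$\varepsilon=\frac{2C_0}D,\qquad\alpha=\frac2D\sum_{\lambda,\kappa\in\Lambda}\omega_\lambda\omega_\kappa\,\zeta_{D\lambda,\kappa}.$$

The total mass $|\alpha|$ and the $\alpha$-integral of the number of active banks are both at most $2C_0^2/D=O(M^2/n)$. Also $\varepsilon=O(M^2/n)$, and $\varepsilon<1$ if $c$ is small.

*Step 2: moving $\alpha$ onto $Z_\theta$.* A point drawn from $\zeta_{j,\kappa}$ has $y=j\eta$, and $t=0$ if $m$ is odd. Choose one counter of the active banks uniformly, and sample it again with $y$-weight $z^*=\theta-j\eta$. This turns $\alpha$ into a measure $\alpha'$ on $Z_\theta$ with the same mass and the same active banks. Note that $|z^*|\le n\eta<1$.

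Fix $\Pi$, and let $q$ be $\Pi$-admissible. There are at least $4r$ counters to choose from, and $T$ meets at most $2r$ of them. So, whatever point was drawn, the chosen counter misses $T$ with probability at least $1/2$.

When it does, condition on the active banks, the chosen counter, and the values $x$ outside it. The conditional expectations of $q$ before and after the change are $\varphi(0)$ and $\varphi(z^*)$, and Lemma 5.1 applies. Lagrange interpolation at $0,\dots,M$ bounds $\varphi'$ on $[-1,1]$, and we get

$$|\varphi(0)-\varphi(z^*)|\le n\eta\cdot n^{O(M^2)}\int q\,d\beta\le n^{-2r-1}\int q\,d\beta ,$$

provided that $C_1$ is large enough. Integrating, and using $q\ge0$, gives

$$\int q\,d\alpha\le2\int q\,d\alpha'+\int q\,d\beta_\Pi .$$

Here $\beta_\Pi$ is a measure on $Z_\theta$ that does not depend on $q$ and has mass at most $2|\alpha|n^{-2r-1}$.

There are at most $n^{2r}$ choices of $\Pi$. Put $\Psi_\theta=2\alpha'+\sum_\Pi\beta_\Pi$. This measure is supported on $Z_\theta$ and has mass $O(M^2/n)$. By (9),

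$$|p(0,0)-p(1,0)|\le\varepsilon\,p(1,0)+\int q\,d\Psi_\theta\tag{10}$$

for every $\Pi$ and every $\Pi$-admissible $q$.

*Step 3: proof of (a).* Let the distribution of $X$ be proportional to $(1+\varepsilon)\zeta_{1,0}+\Psi_\eta$. It is supported on $Z_\eta$, so $L_m=1$ by (5).

Let $\pi(\mathcal E)\ge r$, and let $q$ be feasible in the first problem of (2). Then $p(0,0)=q(0)\ge1$, and (10) gives

$$E\,q(X)\ge\frac1{1+\varepsilon+|\Psi_\eta|}=1-O(M^2/n).$$

Hence $l_M(\mathcal E)=O(M^2/n)$.

*Step 4: proof of (b).* Let the distribution of $X$ be proportional to $\zeta_{0,0}+\Psi_0$. Here $\zeta_{0,0}$ is the unit mass at the zero vector, so the support lies in $Z_0$.

Let $\pi(\mathcal E)\ge r$, and let $q$ be feasible in the second problem of (2). Then $p(1,0)\ge1$, and (10) gives

$$E\,q(X)\ge\frac{1-\varepsilon}{1+|\Psi_0|}=1-O(M^2/n).$$

This is the required bound on $u_M(\mathcal E)$.

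It remains to bound $U_m$. For a bank $B$, let $f_B$ be the indicator of the left member of its flag, and consider the quadratic polynomial

$$g(x)=\sum_B\Big(f_B+(1-f_B)\sum_{i\in B}x_i\Big).$$

We have $0\le g\le n$, and $g\ge1$ whenever an event of some bank occurs. Under $\alpha'$, the value of $g$ is the number of active banks. The measures $\beta_\Pi$ have total mass at most $2|\alpha|/n$. Hence $E\,g(X)=O(M^2/n)$.

We claim that $g\ge1$ on $Z_0\setminus\{0\}$. Otherwise some $x\in Z_0\setminus\{0\}$ contains no event of a bank. Let $j$ be the number of right members in $x$, so that $0\le j\eta<1$.

- If $m$ is even, then $y(x)\in m\mathbb Z+j\eta$. Since $y(x)$ is an integer, $j=0$.
- If $m$ is odd, then $t(x)\in m\mathbb Z$ and $y(x)=j\eta$. Membership in $Z_0$ forces $t(x)=y(x)=0$, so again $j=0$.

Thus $x$ consists of left members only. Then $t(x)\ge m$, which is impossible in $Z_0$.

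Consequently $g+H'F_0\ge1-\chi$ for sufficiently large $H'$. This polynomial has degree at most $m$, and $F_0(X)=0$ with probability 1. Therefore $U_m\le E\,g(X)=O(M^2/n)$. $\square$

**Remark.** For $m=2$, the system in part (a) satisfies $(E\,y(X))^2/E\,y(X)^2=1$. Its exact lower bound is thus already given by the weighted second moment bound of Gallot (1966). The loss is caused by the subdivision, and not by any difficulty in solving the Boolean problem.

## 7 Conclusions

The order needed to recover the Boolean bounds from a subdivision is governed by the number of disjoint pairs inside the groups. Two extra orders per pair always suffice. For $m\ge2$ and orders up to $cn^{1/8}$, one order less may leave even the best subdivision with the worst-case ratio of the fully aggregated problem. For every fixed $s$, matching the second order Boolean bounds on all systems requires an order proportional to $n$.

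These are worst-case statements. The systems in Theorem 2.2 use weights and probabilities of very different sizes, and they do not conflict with the good performance of subdivisions in numerical examples.

We have not determined $M^*(n,m,s)$ exactly when it exceeds $cn$. For odd $m\ge3$ and orders between $cn^{1/8}$ and $cn$, Theorem 2.3 applied to $m-1$ determines it only to within one. We also do not know whether Theorem 2.2 holds for all $M\le c\sqrt n$.

## References

[1] Boros, E., and J. Lee (2021). Boole's probability bounding problem, linear programming aggregations, and nonnegative quadratic pseudo-Boolean functions, arXiv:2110.10672.

[2] Gallot, S. (1966). A bound for the maximum of a number of random variables, *Journal of Applied Probability*, **3**, 556-558.

[3] Hailperin, Th. (1965). Best possible inequalities for the probability of a logical function of events, *The American Mathematical Monthly*, **72**, 343-359.

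[4] Hoppe, F.M. (2006). Improving probability bounds by optimization over subsets, *Discrete Mathematics*, **306**, 526-530.

[5] Kaski, P., H. Mannila and C.K. Mohapatra (2026). Optimal union probability interval is NP-hard, arXiv:2605.03556.

[6] Linial, N., and N. Nisan (1990). Approximate inclusion-exclusion, *Combinatorica*, **10**, 349-365.

[7] Minsky, M., and S. Papert (1969). Perceptrons, MIT Press, Cambridge, Mass.

[8] Prékopa, A. (1988). Boole-Bonferroni inequalities and linear programming, *Operations Research*, **36**, 145-162.

[9] Prékopa, A., and L. Gao (2005). Bounding the probability of the union of events by aggregation and disaggregation in linear programs, *Discrete Applied Mathematics*, **145**, 444-454.

[10] Prékopa, A., B. Vizvári, G. Regős and L. Gao (2001). Bounding the probability of the union of events by the use of aggregation and disaggregation in linear programs, *RUTCOR Research Report 4-2001*.

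[11] Sherstov, A.A. (2013). Optimal bounds for sign-representing the intersection of two halfspaces by polynomials, *Combinatorica*, **33**, 73-96; arXiv:0910.4224.

[12] Špalek, R. (2008). A dual polynomial for OR, arXiv:0803.4516.

[13] Yang, J., F. Alajaji and G. Takahara (2016). Lower bounds on the probability of a finite union of events, *SIAM Journal on Discrete Mathematics*, **30**, 1437-1452.
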